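# On the Hardness of Approximating Max $k$-Cut When the Degree Is Close to $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Max $k$-Cut and its dual, Min $k$-Partition, on simple unweighted graphs of maximum degree $\Delta\ge k$. Both $k$ and $\Delta$ are fixed, and $k$ exceeds an absolute constant. Without a degree bound, Kann, Khanna, Lagergren, and Panconesi showed that the best relative error for Max $k$-Cut in polynomial time is $\Theta(1/k)$, unless P = NP. We determine how far this can be improved at every degree.

Let $h=(\Delta-k+1)^2-(k-1)$. If $h\le0$, both problems can be solved exactly in polynomial time. If $h\ge1$ and P $\ne$ NP, the best relative error for Max $k$-Cut is $\Theta(\min\{h/k^3,1/k\})$, with absolute constants. The lower bound holds even for $k$-colorable graphs.

## 1 Introduction

Suppose that $k$ frequencies are to be shared among the transmitters of a cellular network. Interference has limited range, so each transmitter conflicts with at most $\Delta$ others. With $\Delta+1$ frequencies, all conflicts are easily avoided. We ask how hard allocation becomes when there are somewhat fewer. The graph problem is the following.

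**Max $k$-Cut with degree bound $\Delta$**

**Input:** A simple unweighted graph $G=(V,E)$ of maximum degree at most $\Delta$.

**Goal:** Assign one of $k$ colors to each vertex so that as many edges as possible are bichromatic.

The dual problem, Min $k$-Partition, minimizes the number of monochromatic edges.

A random assignment has relative error at most $1/k$. Kann, Khanna, Lagergren, and Panconesi [KKLP97] proved that, for unrestricted degree, relative error below $1/(34k)$ is NP-hard. Guruswami and Sinop [GS13] obtained the same order for $k$-colorable graphs. The algorithm of Frieze and Jerrum [FJ97] improves $1/k$ by a lower-order term, which is asymptotically optimal under the Unique Games Conjecture [KKMO07]. Recent work sharpens the constants for small $k$ [Ni26], and determines, up to logarithmic factors and under the same conjecture, the gain from a large degree bound when $k=2$ [BGH+26].

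When $\Delta$ is close to $k$, the decision problem is well understood. Put
$$\sigma=\Delta-k+1,\qquad h=\sigma^2-(k-1),\qquad \rho=\min\{h/k^3,\,1/k\}.$$
Emden-Weinert, Hougardy, and Kreuter [EHK98] showed that $k$-colorability is NP-hard when $h\ge1$. Molloy and Reed [MR14] showed that, for large $k$, it is polynomial when $h\le0$ (see also [BE19]). For approximation, one can color with $\Delta+1$ colors and recolor the $\sigma$ smallest classes, which gives relative error $O(\sigma/k^2)$. We know of no better earlier bound for $\sigma=o(k)$.

We prove the following for all fixed $\Delta\ge k\ge k_0$, where $k_0$ and the implied constants are absolute.

- If $h\ge1$, it is NP-hard to distinguish $k$-colorable graphs from graphs in which every assignment has $\Omega(\rho|E|)$ monochromatic edges.
- If $h\ge1$, a deterministic polynomial time algorithm comes within $O(\rho|E|)$ edges of the optimum on every input.
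- If $h\le0$, an optimum can be found in polynomial time.

For example, if $k$ is a large square and P $\ne$ NP, the best relative errors are as follows.

| $\Delta-k$ | $\sqrt k-2$ | $\sqrt k-1$ | $\sqrt k$ | $2\sqrt k$ | $k^{3/4}$ | $\Omega(k)$ |
|---|---|---|---|---|---|---|
| order of the error | $0$ | $k^{-3}$ | $k^{-5/2}$ | $k^{-2}$ | $k^{-3/2}$ | $k^{-1}$ |

Thus the order $1/k$ of [KKLP97] can be beaten exactly when $\Delta-k=o(k)$.

We comment briefly on the methods. The lower bound combines the row cliques of [KKLP97, GS13] with an extension of the splitting gadget of [EHK98]. The main work is the algorithm. At $h=1$ it may lose only $O(n/k^2)$ edges, whereas recoloring a single extra color class can cost $n/k$. Moreover, near-cliques can force one another's colors along long chains. We show that each relevant near-clique constrains at most one other, solve pieces of the resulting digraph exactly, and join the solutions by a random process.

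Several ingredients come from earlier work. The decomposition into near-cliques is Reed's [Ree98]. Reducers, the contraction of color classes, the creation of repeated colors, and the auxiliary edges of Section 4.3 come from Molloy and Reed [MR02, MR14]. The final exchange argument follows Haxell [Hax04] and Aharoni, Berger, and Ziv [ABZ07].

Section 2 fixes notation. Section 3 proves the lower bound, Section 4 gives the approximation algorithm, and Section 5 treats $h\le0$.

## 2 Definitions

Throughout, $\Delta\ge k\ge k_0$ are fixed, and $\sigma,h,\rho$ are as above. The constants in running times may depend on $k$ and $\Delta$. The *relative error* of a solution is its distance from the optimum value, divided by that value. A maximum $k$-cut has at least $|E|/2$ edges.

Let $\gamma(G,k)$ be the least number of monochromatic edges in an assignment of $k$ colors. A *partial coloring* properly colors some vertices with $k$ colors and *discards* the others. Let $\tau(G,k)$ be the least number of discarded vertices. Clearly $\tau\le\gamma$. If all degrees are below $2k$, discarded vertices can be colored one at a time, each creating at most one monochromatic edge. In that case $\tau=\gamma$.

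We use three known results.

**(T1)** For some $\beta>0$, it is NP-hard to distinguish $\tau(F,3)=0$ from $\tau(F,3)\ge\beta|V(F)|$ for graphs $F$ of maximum degree 5 [Pet94, FHKS02].

**(T2)** Let $D$ be a constant. Suppose that a graph of maximum degree at most $D$ is partitioned into sets of size at least $8D$. An independent set with one vertex in each part exists and can be found in deterministic polynomial time. This follows from the local lemma [Alo88, MT10].

**(T3)** Suppose that vertices independently try at most one color each. For each color $c\in[k]$, let $I_c\in\{0,1\}$ be an increasing function of the set of vertices trying $c$. Then $\sum_c I_c$ deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/k}$, by negative association [DR98].

## 3 Hardness of Approximating Max $k$-Cut

**Theorem 1** *If $h\ge1$, it is NP-hard to distinguish $\gamma(G,k)=0$ from $\gamma(G,k)\ge c_1\rho|E|$ on graphs of maximum degree at most $\Delta$. Here $c_1>0$ is absolute.*

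**Proof of Theorem 1** We may assume $\sigma\le k$, since the instances for $\sigma=k$ serve for all larger $\sigma$. Let $F$ be an instance of (T1) with $N$ vertices.

Replace each vertex $u$ by a $k$-clique, its *row*. Divide the row into three groups of size $\lfloor k/3\rfloor$ and at most two spare vertices. For each edge $uv$ and each $i\in\mathbb Z_3$, join group $i$ of $u$ completely to group $i$ of $v$. The resulting graph $H$ has maximum degree below $3k$.

**Lemma 1** *If $F$ is 3-colorable, then $H$ is $k$-colorable. If $\tau(F,3)\ge\beta N$, then $\tau(H,k)\ge(\beta k-2)N$.*

**Proof of Lemma 1** Take three disjoint palettes of size $\lfloor k/3\rfloor$. Given a proper coloring $\psi$ of $F$, use palette $i+\psi(u)$ on group $i$ of $u$. Use the remaining colors on the spare vertices.

An independent set of $H$ meets each row at most once, and its group indices give a partial 3-coloring of $F$. In the second case it therefore has at most $(1-\beta)N$ nonspare vertices. So $k$ independent sets cover at most $k(1-\beta)N+2N$ vertices. □

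We now lower the degree. To *split* a clique of $r\le k$ vertices, replace each of its vertices by $t\ge2$ copies and add $k-r$ new vertices. Make these into a complete $k$-partite graph whose parts are the $r$ sets of copies and the $k-r$ single vertices. Attach each edge leaving the clique to one copy of its former endpoint.

**Lemma 2** *Splitting preserves $k$-colorability and does not decrease $\tau$.*

**Proof of Lemma 2** A proper coloring extends by giving copies the color of their original and using the other colors on the new vertices.

Conversely, take a partial coloring after the split, and suppose that $p$ parts are wholly discarded. The other parts use disjoint nonempty sets of colors, so at most $p$ of them use several colors. Color an original vertex if its part is intact and monochromatic, and discard it otherwise. The number of clique vertices discarded is at most $p$ plus the number of sets of copies that are not intact. Since $t\ge2$, at least this many vertices were discarded in the gadget. □

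Suppose first that $\sigma^2\ge20k$. Put
$$d=\lfloor\sigma/2\rfloor,\qquad t=\lceil3k/d\rceil\le10k/\sigma,\qquad r=\lfloor\sigma/(2t)\rfloor\ge\sigma^2/(40k).$$
Divide each row into $\lceil k/r\rceil$ cliques of size at most $r$. Split each of them, giving every copy at most $d$ outside edges. All degrees are then at most $k-1+r(t-1)+d\le\Delta$. There are $O(Nk^2/r)=O(Nk^3/h)$ vertices.

Suppose next that $\sigma^2<20k$. While some vertex has degree $d>\Delta$, split it alone, with $t=\sigma+1$. Give as many of its edges as possible to the first $\sigma$ copies, at most $\sigma$ each. These copies and the new vertices have degree at most $\Delta$. The last copy has degree $\max\{d-h,k-1\}$. Each vertex of $H$ thus needs $O(k/h)$ splits, and again there are $O(Nk^3/h)$ vertices.

In both cases the final graph has $O(Nk^4/h)$ edges. It is either $k$-colorable or has $\gamma\ge\tau\ge\beta kN/2=\Omega(h|E|/k^3)$. □

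## 4 Approximating Max $k$-Cut

**Theorem 2** *If $h\ge1$, a deterministic polynomial time algorithm finds, for every graph of maximum degree at most $\Delta$, an assignment with at most $\gamma(G,k)+c_2\rho|E|$ monochromatic edges. Here $c_2$ is absolute.*

Fix a sufficiently small absolute constant $\epsilon$, put $\delta=\epsilon^4$, and take $k_0$ large in terms of $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$, while those in $O_\epsilon(\cdot)$ may. If $\sigma>\delta k$, the greedy assignment suffices, since it has at most $|E|/k$ monochromatic edges. So assume $\sqrt k\le\sigma\le\delta k$.

Our reductions may raise degrees above $\Delta$. Define the *weight* of a vertex and the *potential* of a graph by
$$\omega(v)=\max\{0,\deg v-\Delta\},\qquad \Phi=\frac{h|V|}{k}+\sum_v\omega(v).$$
A *reducer* is a $(k-1)$-clique $Q$ completely joined to an independent set $S$ of size $\sigma+1$, such that fewer than $k-1$ edges join $Q$ to the rest of the graph.

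**Lemma 3** *If $G$ has no reducer and all weights are at most $\delta k$, one can find in polynomial time a partial coloring that discards at most $\tau(G,k)+O_\epsilon(\Phi/k)$ vertices.*

**Proof of Theorem 2** Repeatedly remove vertices of degree below $k$. They can be colored last at no cost. Now $|E|\ge k|V|/2$, so $\Phi/k\le2h|E|/k^3$.

Apply the following rules as long as possible. For a reducer, let $d$ count the edges from $S$ to vertices outside $Q\cup S$. Then $d\le\sigma(\sigma+1)+\omega(S)=\Delta+h+\omega(S)$.

1. Discard a vertex of weight above $\delta k$.
2. If a reducer has $d<2k$, remove $Q$ and contract $S$ to one vertex, dropping parallel edges.
3. If a reducer has $d\ge2k$, remove $Q\cup S$.

No rule increases $\tau$. For rule 2, this holds because a partial coloring either makes $S$ monochromatic or discards a vertex of $Q\cup S$.

To undo rule 2 or 3, give $S$ the color of the contracted vertex, if it has one. Otherwise give $S$ the color seen least often along its $d$ edges, and discard the at most $\lfloor d/k\rfloor$ conflicting vertices of $S$. Then match $Q$ to the other $k-1$ colors. This is possible because fewer than $k-1$ vertex–color pairs are forbidden.

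Rule 1 costs one vertex and lowers $\Phi$ by at least $\delta k$. Rule 2 costs nothing. It does not raise $\Phi$, since $|V|$ falls by at least $k$ and the total weight rises by at most $h$. Rule 3 costs at most $d/k$ and lowers $\Phi$ by at least $h+\omega(S)\ge d/4$. The total cost is $O_\epsilon(\Phi/k)$.

Apply Lemma 3, undo the rules, and color the discarded vertices as in Section 2. □

The rest of this section proves Lemma 3. All degrees in $G$ are now at most $(1+2\delta)k$.

### 4.1 Blocks and Clusters

Call $v$ *dense* if $N(v)$ spans at least $(1-\epsilon)k^2/2$ edges.

**Lemma 4** *One can find disjoint sets, called blocks, that cover the dense vertices and have the following properties. Each block $K$ has $(1\pm O(\epsilon))k$ vertices, $O(\epsilon k^2)$ nonadjacent pairs, and $O(\epsilon k^2)$ edges leaving it. Its vertices have at least $0.89k$ neighbors in $K$. All other vertices have at most $0.91k$.*

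**Proof of Lemma 4** For dense $v$, the set $N(v)$ satisfies the first three bounds. Let $K(v)$ consist of the vertices with at least $0.9k$ neighbors in $N(v)$. It differs from $N(v)$ in $O(\epsilon k)$ vertices, and so has all the stated properties. Choose a maximal disjoint family of these sets.

Suppose that $u$ is dense and $K(u)$ meets a chosen $K(v)$. Then $|N(u)\cap N(v)|\ge0.7k$. Every pair between this intersection and $N(u)\setminus N(v)$ is an edge leaving $N(v)$ or a nonadjacent pair in $N(u)$. Hence $|N(u)\setminus N(v)|=O(\epsilon k)$, and $u\in K(v)$. □

Give each block $K$ the weight $7h+\omega(K)$. These weights total at most $8\Phi$.

Suppose that $K$ has weight below $\delta k$, which implies $\sigma^2\le(1+\delta)k$. A *spike* of $K$ is an independent set of at least $0.88\sigma$ vertices of $K$ that is completely joined to a clique of at least $k-0.3\sigma$ vertices of $K$. Draw an arc $K\to K'$ if some spike of $K$ sends at least $0.88k$ edges to another block $K'$.

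**Lemma 5** *Any two spikes of $K$ intersect. At most one arc leaves $K$. If $K\to K'$, every spike of $K$ sends at least $0.3k$ edges to $K'$.*

**Proof of Lemma 5** Let $T_1,T_2$ be spikes with cliques $Q_1,Q_2$. Some vertex of $Q_1\cap Q_2$ has weight zero, and its closed neighborhood contains $Q_1\cup T_1\cup T_2$. Since $|T_2\cap Q_1|\le1$, we get $|T_1\cup T_2|\le1.3\sigma+1$. So the spikes intersect.

A spike vertex $z$ has at most $1.3\sigma+\omega(z)$ edges leaving $K$. Thus $T_1\cup T_2$ has at most $1.7k$ such edges, too few for two arcs. Likewise, $T_2\setminus T_1$ has at most $0.55k$, which gives the last claim. □

We cut this digraph into small pieces. To *mark* a block means to record it and delete its outgoing arc, if any.

1. In each component of weight at least $\delta k$ that has a cycle, mark one block of the cycle.
2. Traverse each tree from the leaves. Mark $K$ whenever the blocks that still reach $K$, including $K$, have total weight at least $\delta k$.

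There are $O_\epsilon(\Phi/k)$ marked blocks. Call the remaining components *clusters*. Distinct marked blocks lie in distinct clusters, and a cluster with a cycle has weight below $\delta k$. Indegrees are $O(k)$, so each cluster has $O(k^2)$ blocks.

Find an optimal partial coloring $\varphi$ of each cluster separately, by exhaustive search. Let $X$ be the set of discarded vertices. The clusters are disjoint, so
$$|X|\le\tau(G,k).$$
By optimality, each vertex of $X$ has at least $k$ colored neighbors, and hence at most $2\delta k$ neighbors in $X$. Lemma 4 then gives $|X\cap K|=O(\sqrt\epsilon\,k)$ for every block.

### 4.2 Contracting the Blocks

We now contract independent sets. Discarded vertices stay in the graph, and parallel edges are kept unless stated otherwise. Thus a contraction changes no other vertex's degree.

Each block $K$ will be replaced by a *core* $Y\subseteq K$ and some contracted vertices, the *members* of $Y$. The core will be colored last, with distinct colors that its members do not use. A vertex obtained by contracting a member of $Y$ is again a member of $Y$. **Edges from a member to its core are not counted in the member's degree.**

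One member may be declared the *unit* of $K$. A unit $x$ is monochromatic under $\varphi$ and has a weight $\omega(x)<\delta k$. If $K$ is not on a cycle, it will satisfy
$$\deg x\le k-3+\omega(x).\tag{1}$$

Process children before parents, and the blocks of a cycle last. Let $K^+$ consist of $K\setminus X$, whose vertices we call *original*, and the following additions.

- Add each unit that comes from a child not on a cycle and has at least $0.9k$ neighbors in $K$. Such a unit is *absorbed*.
- If $K$ is on a cycle, add a *dummy* of weight zero. Give it the $\varphi$-color of the monochromatic spikes of the preceding block. This color is unique by Lemma 5, and is arbitrary if there is no such spike. Temporarily join the dummy to all vertices of $K^+$ of other colors.

At most $O(\epsilon k)$ units are absorbed, and $\varphi$ properly colors $K^+$. Write $\operatorname{ext}(\cdot)$ for the number of edges leaving $K^+$ from a vertex or set. Each vertex of $K^+$ has at most $0.13k$ nonneighbors in $K^+$ and has $\operatorname{ext}\le0.13k$.

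Put $w=7h+\omega(K^+)$. This will be the weight of the unit of $K$, if there is one. By induction, $w<\delta k$ for unmarked blocks. The values $w$ sum to less than $\delta k$ around a cycle, and to at most $8\Phi$ over the marked blocks.

**Lemma 6** *After discarding $O(1+w/k)$ vertices if $K$ is marked, and none otherwise, one can partition $K^+$ into a core $Y$ of original vertices and $O(\epsilon k)$ independent sets, the members, as follows.*

*(a) We have $|Y|\ge0.999k$, and $\operatorname{ext}(y)\le k/1000$ for $y\in Y$. The number $f_Y=k-|Y|-\#\text{members}$ is nonnegative.*

*(b) The number $e_Y$ of edges from $Y$ to vertices outside $K\cup K^+$ is $O(\epsilon k^2)$. It is also at most $Ak(f_Y+\sigma)+w$, where $A\ge1$ is absolute.*

*(c) Every member has $\operatorname{ext}<0.9k$, except possibly one member $T$ when $K$ is unmarked. The set $T$ is monochromatic under $\varphi$. Its original vertices form a spike, and its other vertices contribute at most $w$ to $\operatorname{ext}(T)$.*

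*(d) Remove the dummy's edges, contract the members, and keep one edge between adjacent members. The vertex $x$ obtained from $T$ has degree at most $(1+3\delta)k$. If no dummy lies outside $T$, then $\deg x\le|Y|-2+w$.*

The vertex $x$ is the unit of $K$. Since $|Y|\le k-1$, part (d) gives (1).

**Proof of Lemma 6** Subdivide the color classes of $\varphi$ in $K^+$ until there are $\min\{k,|K^+|\}$ classes. Write the current number of classes as $k-f$. Repeatedly perform the first of the following moves that is possible while keeping all classes independent.

1. If $f<\epsilon k$, merge a singleton class into another class.
2. Move a vertex from a class of size at least 3 into a singleton class.
3. Move a vertex from one class into another that is smaller by at least 2.

Move 1 increases $f$, and the others decrease the sum of squared class sizes, so the process ends. At all times only $O(\epsilon k)$ vertices lie in nonsingleton classes.

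Let $Y$ consist of the original singletons with $\operatorname{ext}\le k/1000$. By Lemma 4, this excludes only $O(\epsilon k)$ vertices of $K^+$, and $e_Y=O(\epsilon k^2)$.

Call a class *heavy* if it has $\operatorname{ext}\ge0.9k$. If a class of size at least 3 exists, there are $(1-O(\epsilon))k$ singletons. Its vertices are adjacent to all of them, and so each has $\operatorname{ext}=O(\epsilon k)$. In particular, heavy classes have at least 100 vertices. Let $L$ be their total $\operatorname{ext}$. Cutting them greedily into nonheavy pieces creates at most $g=\lfloor L/(0.89k)\rfloor$ extra classes. Always $g=O(\epsilon^2k)$.

If $f\ge\epsilon k$, then $g\le f/2$, and cutting proves the lemma. So assume $f<\epsilon k$.

Every singleton now has a neighbor in every other class. Counting the dummy's edges, each other vertex $z$ has degree at most $k+\sigma+\omega(z)$. Hence
$$e_Y\le k(\sigma+1+f)+w.$$
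Put $s=\sigma+1+f+2w/k$. Counting the neighbors of an original singleton of weight at most $2w/k$ gives
$$\sum_{\text{classes }C,\ |C|\ge3}(|C|-1)\le s.\tag{2}$$
So at most $s/98$ classes have size at least 99, and they contain at most $1.02s$ vertices. A vertex $z$ of a heavy class has a neighbor in every class of size at most 98, because move 3 is impossible. Thus $\operatorname{ext}(z)\le1.02s+\omega(z)$, and
$$g\le1.2(s^2+w)/k.$$

If $K$ is marked, use $\sigma^2\le k+w$ and $w=O(k^2)$ to get $g\le f/2+O(1+w/k)$. Cut the heavy classes and discard $\max\{0,g-\lceil f/2\rceil\}$ vertices of $Y$. Then $f_Y\ge\lfloor f/2\rfloor$, which suffices.

If $K$ is unmarked, then $w<\delta k$ and $\sigma^2\le(1+\delta)k$. Hence $g\le1$ when $f\le\sigma/10$, and $g\le f/2$ otherwise. Cutting again leaves $f_Y\ge\lfloor f/2\rfloor$, unless $f=0$ and there is exactly one heavy class $T$. In that case we leave $T$ intact, and it remains to prove (c) and (d).

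*Proof of (c).* The bound on $\operatorname{ext}(z)$ gives $|T|\ge0.87\sigma$. By (2), all other classes are smaller by at least 2. So every vertex of $T$ has a neighbor in every other class.

Since $f=0$, move 1 was never made, and (2) held whenever move 3 was made. A class that ever received a vertex therefore has size at most $s/2+1$. So $T$ never received one, and it is monochromatic under $\varphi$.

Let $t$ count the original vertices of $T$. Let $b_1$ count the other nonsingleton classes, and $b_2$ the singleton units. Every nonsingleton class is completely joined to at least half of the original singletons of weight zero. Averaging the degrees of these singletons gives, when there is no dummy,
$$|T|+\lceil b_1/2\rceil\le\sigma+1.\tag{3}$$
Also, by (1),
$$\operatorname{ext}(T)\le t\sigma+\omega(T),\qquad \omega(u)\ge|T|+1\ \text{ for each singleton unit }u.\tag{4}$$
With a dummy, replace $\sigma$ by $\sigma+1$, and $|T|+1$ by $|T|$.

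In either case $t\ge0.89\sigma$, $b_1\le0.23\sigma$, and $b_2\le0.01\sigma$. All original singletons belong to $Y$, so $Y$ is a clique of size at least $k-0.3\sigma$, completely joined to $T$. Each unit $u\in T$ has $\operatorname{ext}(u)\le\omega(u)$. This proves (c).

*Proof of (d).* The same estimates give $\deg x\le\sigma^2+w+O(\sigma)\le(1+3\delta)k$.

Suppose that no dummy lies outside $T$. A dummy inside $T$ can be removed without affecting the adjacencies used for (3) and (4), so both hold as written. We claim that
$$\operatorname{ext}(T)+2(b_1+b_2)\le\sigma^2+4+\omega(K^+).\tag{5}$$
If $t\le\sigma$, then (3) gives $t\sigma+2b_1\le\sigma^2+4$, and the singleton units have weight at least $2b_2$.

If $t=\sigma+1$, then $b_1=0$. We must have $b_2\ge1$, since otherwise $Y$ and $T$ form a reducer of $G$, with at most $w$ other edges at $Y$. The singleton units then have weight at least $b_2(\sigma+2)\ge\sigma+2b_2$. This proves (5).

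Finally, $|Y|=k-1-b_1-b_2$, so
$$\deg x\le\operatorname{ext}(T)+b_1+b_2\le|Y|+h+4+\omega(K^+)\le|Y|-2+w.\qquad□$$

We next deal with each cycle $K_1\to\dots\to K_\ell\to K_1$. Write $Y_j$ for its cores and $x_j$ for its units, where they exist. Call $j$ *open* if $x_j$ exists and the vertex $g_j$ currently containing it is not a member of $Y_{j+1}$.

1. While some open $j$ has $g_j$ adjacent to all of $Y_{j+1}$, contract $g_j$ with the vertex containing the dummy of $K_{j+1}$.
2. For each $j$ still open, contract $g_j$ with a nonneighbor in $Y_{j+1}$. That vertex leaves the core, and $g_j$ becomes a member.

Step 1 joins only vertices of one $\varphi$-color, so all contracted sets remain independent. Neither step increases the sum of a core's size and its number of members.

Call a vertex *outer* if it is neither discarded nor in a core. Its *reach* is the number of its neighbors that are outer or lie in a core of which it is not a member.

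**Lemma 7** *An outer vertex has at most $0.91k$ neighbors in any core of which it is not a member. Moreover, it is of one of three kinds:*

- *a vertex of $G$ in no block;*
- *a vertex of reach at most $0.91k$;*
- *a free unit, meaning an unabsorbed unit of a block not on a cycle.*

*A free unit $x$ has reach at most $k+\omega(x)$, and the free units have total weight at most $8\Phi$.*

**Proof of Lemma 7** Lemma 4 covers vertices in no block. A nonheavy member untouched by the cycle steps has reach at most $0.9k+O(\epsilon k)$. This allows for the at most $\ell\le\delta k$ core vertices of a cycle that become outer in step 2.

Let $x$ be the free unit of $K$. Suppose that it has $0.9k$ neighbors in the core of $K'$ without being a member. By Lemma 6(c), its spike sends at least $0.88k$ edges to $K'$. Since $K$ is unmarked, $K'$ is its parent, and $x$ would have been absorbed. The reach bound follows from (1). Each block's weight contributes to at most one free unit.

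Finally, consider a vertex containing cycle units after step 1. It consists of consecutive units $x_i,\dots,x_j$, and possibly one nonheavy member of $Y_{j+1}$. Each of $x_{i+1},\dots,x_j$ contains its dummy. A contraction with the dummy of $K_l$ removes at least $|Y_l|$ edges from the degree count. By Lemma 6(d), the units therefore contribute at most
$$\deg x_i+\sum_{i<l\le j}(\deg x_l-|Y_l|)\le(1+4\delta)k.$$
If the nonheavy member is present, we subtract $|Y_{j+1}|\ge0.999k$ and add $0.9k+O(\epsilon k)$.

Otherwise, by Lemma 5, at least $0.3k$ of the counted edges go from $x_j$ to $K_{j+1}$. After step 2 the vertex is a member of $Y_{j+1}$, so these edges contribute only $O(\epsilon k)$ to its reach. Step 2 adds at most $k/1000+O(\epsilon k)$. In both cases the reach is at most $0.91k$. □

### 4.3 Coloring the Outer Vertices

An outer vertex is *big* for a core $Y$ if it is not a member and has at least $k/100$ neighbors in $Y$. Each core has $O(\epsilon k)$ big vertices.

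Let $H$ be the simple graph on the outer vertices, with an extra edge between any two that are big for the same core. For each such core, a big vertex loses at least $k/100$ neighbors and gains $O(\epsilon k)$. So its degree in $H$ is at most $0.995k$. Every degree in $H$ is at most the corresponding reach, and hence at most $(1+2\delta)k$.

Put $\lambda=1/(600A)$. Independently declare each outer vertex *late* with probability $\lambda$, and *early* otherwise. Give each free unit an independent uniform rank in $[k]$. Color $H$ in four phases.

1. Each vertex other than a free unit tries a uniform color with probability $1/100$. It keeps the color if no neighbor tries the same one.
2. Process the uncolored early vertices, with threshold $\lambda k/2$.
3. Process the uncolored late vertices other than free units, with threshold $\delta k$.
4. Process the late free units by decreasing rank. Rank $r$ has threshold $\delta r$.

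A processed vertex is discarded if its number of available colors is below its threshold. Otherwise it takes a uniform available color. Ties in the order are broken by a fixed proper coloring of $H$ with $O(k)$ colors.

**Lemma 8** *The expected number of discarded outer vertices is $O_\epsilon(\Phi/k)$.*

**Proof of Lemma 8** Any set of $\lceil(1-\epsilon^2)k\rceil$ vertices of $H$ without free units has at least $\epsilon^2k^2$ nonadjacent pairs. Otherwise all but $O(\epsilon^2k)$ of them have degree above $0.995k$. These lie in no block and have no extra edges. One of them then has a neighborhood spanning $(1-O(\epsilon^2))k^2/2$ edges of $G$. It is dense, contrary to Lemma 4.

Say that an event is *likely* if it fails with probability $e^{-\Omega_\epsilon(k)}$. Each neighbor of $v$ is independently late and inactive in phase 1 with probability at least $0.99\lambda$. By Chernoff's bound, $v$ is likely to meet the threshold of phase 2. For phases 3 and 4 there are three cases.

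*The degree of $v$ is at most $(1-\epsilon^2/2)k$.* Then at least $\delta k$ colors are always available.

*The set $N$ of neighbors other than free units has size at least $(1-\epsilon^2)k$.* Count the colors that are tried at least twice in $N$ and kept by every vertex of $N$ that tries them. A given nonadjacent pair is alone in $N$ in trying a given color, and keeps it, with probability $\Omega(k^{-2})$. So the count has mean $\Omega(\epsilon^2k)$.

The count is the number of colors tried at least twice in $N$, minus the number of those that some vertex of $N$ loses. Apply (T3) to both terms. It is likely that $\epsilon^3k$ colors are repeated, which leaves at least $(\epsilon^3-2\delta)k\ge\delta k$ colors available.

*At least $\epsilon^2k/2$ neighbors are free units.* It is likely that $\lambda\epsilon^2k/4$ of them are late, which suffices in phase 3.

If $v$ is a free unit of rank $r$, let $Z$ count the late free units of smaller rank adjacent to it. At least $Z-\omega(v)$ colors are available. For $r\ge\omega(v)/\delta$, the binomial variable $Z$ has mean at least $4\delta r$, while failure requires $Z<2\delta r$. This has probability at most $e^{-\delta r/2}$. Averaging over $r$ gives failure probability $O_\epsilon(\omega(v)/k)$.

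Sum these bounds, using Lemma 7 and $\Phi/k\ge|V|/k^2$. □

For a core $Y$, let $a_u$ be the number of neighbors of $u$ in $Y$. The *load* of a color is the sum of $a_u$ over outer vertices of that color that are neither members nor big. Call a color *blocked* if its load is at least $0.05k$. The number $B_Y$ of blocked colors is always at most $20e_Y/k=O(\epsilon k)$.

**Lemma 9** *The expectation of $\sum_Y\max\{0,B_Y-f_Y\}$ is $O_\epsilon(\Phi/k)$.*

**Proof of Lemma 9** Condition on the ranks and on which vertices are late. The probability that given distinct vertices receive given colors is at most the product of $1/k+1/\text{threshold}$ over those vertices.

The thresholds are independent. So for $j$ vertices the unconditional probability is at most $p^j$, where $p=O_\epsilon((\log k)/k)$. If there are no free units, we can take $p=O_\epsilon(1/k)$.

Fix $Y$, write $f=f_Y$, and consider which of $w/k$, $\sigma$, and $f$ is largest.

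*If $w/k$ is largest,* the block is marked and $B_Y=O(w/k)$. These terms sum to $O(\Phi/k)$.

*If $\sigma$ is largest,* then $e_Y=O(k\sigma)$. Each contribution $a_u$ to a load is below $k/100$. For a blocked color, the sum of $a_{u_1}\cdots a_{u_5}$ over ordered tuples of distinct contributors is therefore $\Omega(k^5)$. Markov's inequality gives
$$\mathbb E B_Y=O\bigl(k(\sigma p)^5\bigr).$$
Without free units this is $O_\epsilon(\sigma^4/k^3)=O_\epsilon(h/k)$, since $\sigma^4\le(h+k)^2\le4hk^2$. If free units exist, then $\sigma^2\le2k$, and the bound is $O_\epsilon(k^{-3/2}\log^5k)=O_\epsilon(h/k)$.

*If $f$ is largest,* then $e_Y\le3Akf$. A blocked color has load at least $0.02k$ from late vertices or at least $0.03k$ from early ones. By Chernoff's bound and the choice of $\lambda$, the total late load is below $kf/100$ except with probability $e^{-\Omega(f)}$. In that event fewer than $f/2$ colors are of the first kind.

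Put $j=\lceil f/2\rceil$. Early vertices have threshold $\Omega(k)$. Apply Markov's inequality to pairs of early contributors, one pair for each of $j$ colors. The probability that some $j$ colors are of the second kind is at most
$$\binom kj\,O(e_Y/k^2)^{2j}\le O(\epsilon)^j\le2^{-j}.$$
Here we used both $e_Y=O(kf)$ and $e_Y=O(\epsilon k^2)$. Since $f\ge\sqrt k$, the expected excess is at most $ke^{-\Omega(f)}\le h/k$.

There are $O(|V|/k)$ cores, so the lemma follows. □

### 4.4 Coloring the Cores

**Proof of Lemma 3** The random process has $O(k^2)$ rounds. Each vertex can make its uniform choice by means of its own random permutation of $[k]$. Thus every term counted in Lemmas 8 and 9 depends on a number of finite random choices bounded in terms of $k$. The method of conditional expectations finds, in polynomial time, an outcome for which the two sums total $O_\epsilon(\Phi/k)$.

Discard $\max\{0,B_Y-f_Y\}$ vertices from each core $Y$. Its *palette* consists of the colors that are neither blocked nor used by a member. The palette now has at least $|Y|$ colors.

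Put $D=\lceil k/1000\rceil$. For a palette color $c$, let $F(Y,c)$ be the set of vertices of $Y$ with no outer neighbor of color $c$. At most one big vertex has that color, so
$$|F(Y,c)|\ge|Y|-0.91k-0.05k\ge10D.$$

We maintain a proper coloring of some core vertices, using distinct palette colors within each core. A palette color is *usable* for $y\in Y$ if no neighbor of $y$ outside $Y$ has it. All but at most $D$ palette colors are usable.

Let $v\in Y_0$ be uncolored, and let $c$ be a palette color unused in $Y_0$. If every vertex of $F(Y_0,c)$ is colored, one of them has a color usable for $v$, and we transfer that color to $v$. So we may assume that the uncolored vertex $v$ lies in $F(Y_0,c)$.

For each core $Y$ having a vertex $z_Y$ of color $c$, consider the vertices of $F(Y,c)$ that are not adjacent to $v$ and are either uncolored or have a color usable for $z_Y$. There are at least $8D$ of them. Apply (T2) to the edges between different cores, and choose pairwise nonadjacent such vertices $y_Y$.

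Give $z_Y$ the former color of $y_Y$, or no color if $y_Y$ had none. Give $c$ to $v$ and to every $y_Y$. The vertices $z_Y$ were pairwise nonadjacent, so the coloring remains proper, and one more vertex is colored. Repeat until all cores are colored.

Undoing the contractions gives a partial coloring of $G$. It discards $X$ and the vertices counted in Lemmas 6, 8, and 9. The total is at most $\tau(G,k)+O_\epsilon(\Phi/k)$. □

## 5 Solving Min $k$-Partition below the Threshold

**Theorem 3** *If $h\le0$, then Min $k$-Partition and Max $k$-Cut can be solved exactly in polynomial time on graphs of maximum degree at most $\Delta$.*

The condition $h\le0$ is equivalent to $\sigma(\sigma+1)\le\Delta$. Under this condition, for large fixed $\Delta$, Molloy and Reed [MR14] prove the following about graphs of maximum degree at most $\Delta$.

- A proper $k$-coloring can be found in polynomial time whenever one exists.
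- If the chromatic number is $k+1$ and every closed neighborhood is $k$-colorable, then some $(k-1)$-clique is completely joined to an independent set and has no other neighbors.

**Proof of Theorem 3** Apply rule 2 from the proof of Theorem 2 until no reducer remains. Each contracted vertex has degree at most $\sigma(\sigma+1)\le\Delta$. Thus both $\tau$ and the degree bound are preserved, and solutions lift at no cost. Call the result $G$.

An *obstruction* is a minimal non-$k$-colorable induced subgraph with at most $\Delta+1$ vertices. It has minimum degree at least $k$. Two obstructions with a common vertex therefore share at least $2k-\Delta>0.9k$ vertices. Each has fewer than $1.1k$ vertices, so intersection is an equivalence relation on obstructions.

The union of an equivalence class lies within distance one of any obstruction in it, and so has bounded size. Hence we can compute a smallest set $X$ meeting all obstructions. Clearly $|X|\le\tau(G,k)$.

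Suppose that $G-X$ is not $k$-colorable, and take a minimal non-$k$-colorable induced subgraph $B$ of it. Its closed neighborhoods are $k$-colorable. So $B$ contains a $(k-1)$-clique $Q$ completely joined to an independent set $S$, with no other neighbors in $B$.

Since $G$ has no reducer, $|S|\le\sigma$. At most $\sigma^2\le k-1$ edges then join $S$ to $B-Q-S$. A proper coloring of $B-Q-S$ extends by giving $S$ one free color and $Q$ all the others. This is a contradiction.

Thus $G-X$ is $k$-colorable. Color it, undo the reductions, and color the discarded vertices as in Section 2. The resulting assignment has exactly $\tau=\gamma$ monochromatic edges. □

**Remark 1** *Take the optimum of Min $k$-Partition to be $\max\{1,\gamma\}$, as in [KKLP97]. If P $\ne$ NP, Theorems 1–3 show that its best performance ratio is 1 for $h\le0$ and $\Theta(\rho|E|)$ for $h\ge1$, as $|E|\to\infty$.*
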